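\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{Level-shifted perturbation theory with noise diagonalizes every Hermitian matrix in polylogarithmically many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perturbative eigenvalue iterations need only matrix products and divisions by energy denominators, but their guarantees require the perturbation to be small compared with the level spacing. Here we remove this requirement for Hermitian matrices. We apply the first-order correction as a unitary rotation, shift the denominators by an amount that is halved at regular intervals, and add a little Gaussian noise. We prove that, for every $N\times N$ Hermitian matrix, this iteration computes a complete eigendecomposition with relative backward error $\varepsilon$ in $\log(1/\varepsilon)\,(\log N+\log\log(1/\varepsilon))^{O(1)}$ steps, with probability at least $1-1/N$. The matrix need not be close to diagonal, and both its diagonal and its spectrum may be degenerate. The result persists in floating-point arithmetic with $O(\log(N/\varepsilon))$ bits. Thus a modified dynamical perturbation theory is a general-purpose Hermitian eigensolver whose cost is that of matrix multiplication, up to a large power of a logarithm. The proof identifies the iteration with a weakly forced Toda flow and shows that noise eliminates the most unstable directions of that flow a fixed fraction at a time.
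\end{abstract}

\maketitle

\section{Introduction}

The simplest way to improve an approximate eigenbasis is to divide each off-diagonal matrix element by the corresponding difference of diagonal elements. This is the first order of Rayleigh-Schr\"odinger (RS) theory. Kenmoe, Smerlak and Zadorin \cite{KSZ} turned it into a dynamical system which costs one matrix product per step and treats all eigenvectors at once. On near-diagonal matrices they found that the time needed for a full diagonalization scales like that of matrix multiplication (see also \cite{KKSZ}). The same correction drives the refinement schemes of numerical linear algebra \cite{DM,OA} and White's canonical transformations \cite{White}.

Three obstacles separate this method from a general eigenvalue algorithm. First, the denominators vanish when levels coincide. Second, convergence is local: the guarantee in \cite{KSZ,KKSZ} needs a perturbation smaller than a fraction of the least level spacing, and larger perturbations can produce chaos or divergence. Relaxation helps numerically for ground states \cite{Smerlak}. Third, the known cures are slow. Isospectral flows \cite{Symes,DNT,Brockett,Wegner} diagonalize generic Hermitian matrices, but they are stiff, and the step counts we know for their discretizations are polynomial in inverse gaps or in the inverse accuracy (see \cite{MMH,ASHS} for convergence analyses). Savitz and Refael \cite{SR} overcame the stiffness in experiments, using Cayley transforms of entrywise stabilized generators. The authors of \cite{KSZ} proposed restarts, other charts and other partitions as ways to enlarge their domain of convergence, and asked for sharper results on convergence and speed.

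In this paper we show that these three devices, together with a small amount of noise, remove all three obstacles for Hermitian matrices. We prove that \emph{(i)} a number of steps polylogarithmic in the dimension reduces the spectral norm of any Hermitian perturbation of any real diagonal matrix by a constant factor, with high probability, and \emph{(ii)} repeating this gives a backward stable randomized eigensolver that uses polylogarithmically many matrix products. To our knowledge, no such global and gap-free bound was available for a perturbative iteration or for a discretized flow equation. Nearly matrix multiplication time itself is known, with smaller logarithmic factors, from spectral divide-and-conquer \cite{BGVKS,Shah} and from tridiagonal reduction \cite{Sobczyk}. What is new is that iterated first-order perturbation theory attains it unaided, without recursion, deflation or cluster detection.

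Several ingredients are borrowed. Level shifts are standard in quantum chemistry \cite{SH}, and the Toda flow is the continuous form of the QR algorithm \cite{Symes,DNT}. The idea of comparing two coupled orbits near a saddle point is due to Jin \emph{et al.} \cite{Jin} and was carried to manifolds in \cite{CB,SFF}. Those arguments charge each escape to a fixed decrease of an objective function, which here would cost a power of $N$. We use the coupling instead to lower a \emph{count} of unstable directions by a constant factor. Complete proofs are in the Supplementary Material (SI).

\section{Results}

\subsection{Shifted denominators}

Let $M$ be an $N\times N$ real symmetric or complex Hermitian matrix, $N\ge2$. We write $\norm{\cdot}$ for the spectral norm, $\star$ for the Hadamard product, and $\off X=X-I\star X$. Candidate eigenvectors are the columns of a matrix $A$. Given a partition $M=D+\Delta$ with $D=\diag(d_1,\dots,d_N)$, the map of \cite{KSZ} is
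\[
F(A)=I+\theta\star\big(\Delta A-A\,(I\star\Delta A)\big),
\]
where $\theta_{mn}=(d_n-d_m)^{-1}$ and $\theta_{nn}=0$. Its first iterate is $I+\theta\star M$.

We make three changes. We order the levels as $d_1\ge\dots\ge d_N$ and move every denominator away from zero by $\delta>0$:
\begin{equation}\label{theta}
\theta_{mn}=\frac{1}{d_n-d_m+\delta\sgn(m-n)}\quad(m\ne n),\qquad\theta_{nn}=0 .
\end{equation}
We replace $I+\eta$ by the Cayley transform $\Cay(\eta)=(I-\eta/2)^{-1}(I+\eta/2)$, which is unitary for anti-Hermitian $\eta$, and restart in the rotated basis after each step. Finally we add noise. If $\sigma>0$ is an upper bound on $\norm{M-D}$, the iteration is
\begin{equation}\label{iter}
A_0=I,\qquad A_{k+1}=A_k\Cay\big(\theta\star(A_k^*MA_k+\sigma\nu G_k)\big).
\end{equation}
The $G_k$ are independent copies of $(X+X^*)/\sqrt2$, where $X$ has independent standard Gaussian entries, real or complex according to $M$. The parameters are set by one integer $\ell\ge\log_2N$ and an absolute constant $p$:
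\begin{equation}\label{param}
L=\ell^{\,p},\qquad\delta=L\sigma,\qquad\nu=\frac1{N\ell L},\qquad K=L\ell^{11}.
\end{equation}
A \emph{stage} consists of $K$ steps of \eqref{iter} with the same $\theta$.

\subsection{Convergence at arbitrary coupling}

\begin{theorem}\label{main}
There are absolute positive integers $p$ and $\ell_0$ with the following property. Let $M$ be Hermitian, let $D=\diag(d_1\ge\dots\ge d_N)$, and suppose $\norm{M-D}\le\sigma$. Let $\ell\ge\max(\ell_0,\log_2N)$ be an integer. Then, with probability at least $1-e^{-\ell}$, the iteration \eqref{theta}--\eqref{param} satisfies
\[
\norm{\off(A_K^*MA_K)}\le\sigma/4 .
\]
The same holds if an error $\sigma\Phi_k$ is added to $A_k^*MA_k$ in \eqref{iter}, where $\Phi_k$ is any Hermitian matrix depending measurably on $G_0,\dots,G_k$ with $\norm{\Phi_k}\le\nu/L^3$.
\end{theorem}

The proof occupies SI~\ref{SIa}--\ref{SIe}. No relation between $\sigma$ and the spacings of $D$ is assumed, and $D=0$ is allowed. Neither $\norm D$ nor the spectrum of $M$ enters the number of steps.

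The full algorithm is a succession of stages. At the start of each one, we permute the columns of $A$ so that the diagonal of $A^*MA$ is non-increasing, and take this diagonal as $D$. At the end of each one, we halve $\sigma$. After $n$ stages the initial bound on the off-diagonal part has been divided by $2^n$, except with probability $ne^{-\ell}$.

\subsection{Relation to the RS series}

With the shift and the noise switched off, \eqref{iter} reproduces the RS expansion just as $F$ does. Let $M=D+\lambda\Delta$ with distinct $d_n$ and small real $\lambda$. Put $H_k=A_k^*MA_k$ and $\eta=\theta\star H_k$, so that $[D,\eta]=-\off H_k$. For all $H$ and all anti-Hermitian $\eta$,
\begin{equation}\label{cay}
\Cay(\eta)^*H\Cay(\eta)=H+(I+\eta/2)^{-1}[H,\eta](I-\eta/2)^{-1}.
\end{equation}
Hence $\off H_k=O(\lambda^{k+1})$ and $H_k-D=O(\lambda)$ imply $H_{k+1}=I\star H_k+O(\lambda^{k+2})$. By induction, the columns of $A_k$ agree with the RS eigenvectors through order $k$, up to normalization. Once the shift is on, it changes the denominators appreciably only for levels within a few $\delta$ of each other, and $\delta$ tends to zero geometrically.

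\subsection{A two-level example}

Take $D=\diag(1,0)$ with off-diagonal elements $\lambda\in\mathbb R$, the example of \cite{KSZ} with the levels reordered. The eigenvalue gap is $g=\sqrt{1+4\lambda^2}$. Let $\varphi/2$ be the angle from the first column of $A$ to the upper eigenvector. Without noise, \eqref{iter} reads
\[
\varphi\longmapsto\varphi-4\arctan\frac{g\sin\varphi}{4(1+\delta)} .
\]
The multiplier at $\varphi=0$ is $1-g/(1+\delta)$. For $\delta=0$ it reaches $-1$ at $|\lambda|=\sqrt3/2$, where the map $F$ also loses stability. For $\delta\ge2|\lambda|$, every $\varphi\in(-\pi,\pi)$ tends monotonically to $0$. The remaining fixed point $\varphi=\pi$, where the levels are inverted, is repelling. In dimension $N$ there are up to $N!-1$ such inverted configurations, and the difficulty is to bound the time spent near them.

\subsection{Sorting by the Toda flow}

The mechanism behind Theorem~\ref{main} is as follows. For levels much closer than $\delta$ we have $\theta_{mn}\approx\sgn(m-n)/\delta$. On these pairs \eqref{iter} is an Euler step of length $1/\delta$ for the Toda flow, which sorts the eigenvalues along the diagonal. Such a long step would be unstable for distant levels, but there $\theta$ is close to the RS denominator and damps the coupling. We show that this damping makes the whole iteration a Toda flow with a small forcing term.

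The forcing is only polylogarithmically small, while saddle points amplify errors by powers of $N$. We therefore cannot use the explicit solution of the flow. Instead we cut $A^*MA$ into two diagonal blocks and ask by how much the spectrum of the lower block overshoots the bottom of the spectrum of the upper one. The largest overshoot over all cuts is almost non-increasing. It bounds the rate at which orbits separate, and the most misplaced eigenvectors nearly attain that rate. If most of those eigenvectors stayed misplaced in two orbits with slightly different noise, the distance between the orbits would outgrow the unitary group. So a fixed fraction of them must leave with fixed probability, and the overshoot decreases.

\subsection{A general-purpose subcubic algorithm}

Let $\mathbf u$ be the unit roundoff. We assume that Gaussian variables can be sampled to working precision and that a product $XY$ is computed with error at most $N^{O(1)}\mathbf u\norm X\norm Y$. For every $\omega'$ above the exponent of matrix multiplication, this can be done in $O(N^{\omega'})$ operations \cite{DDHK}.

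\begin{theorem}\label{algo}
Let $M$ be Hermitian with $\norm M\le1$, and let $0<\varepsilon\le1/4$. Put $n_\varepsilon=\lceil\log_2(4/\varepsilon)\rceil$ and $\ell=\max(\ell_0,\lceil\log_2(Nn_\varepsilon)\rceil)$. Run $n_\varepsilon$ stages starting from $\sigma=2$. This can be implemented with $O(\log(N/\varepsilon))$ bits of precision, using $n_\varepsilon\ell^{O(1)}$ matrix products, entrywise operations and sorts, so that with probability at least $1-1/N$ the computed basis $A$ and diagonal $\Lambda$ satisfy
\[
\norm{A^*A-I}\le\varepsilon,\qquad\norm{M-A\Lambda A^*}\le\varepsilon .
\]
\end{theorem}

The proof is in SI~\ref{SIf}. No inversion is needed, because the argument of $\Cay$ is small and a polynomial approximation suffices. Rounding errors are tolerated because every step refers back to the original matrix $M$.

\section{Discussion}

For Hermitian matrices, the restriction of dynamical diagonalization to small perturbations of simple spectra can be removed. Shifted denominators, unitary restarts and weak noise give convergence on every input with high probability, and the cost remains that of matrix multiplication up to logarithms.

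The result is asymptotic. We have not optimized the exponents in \eqref{param}, which are far too large to predict timings, and we report no experiments. It would be useful to know the smallest admissible ratio $\delta/\sigma$, and whether one random initial rotation can replace the noise. The non-Hermitian case, which the original map also handles near the diagonal, remains open for this iteration: both the monotonicity of the blocks and the damping estimates below use the Hermitian structure.

\appendix
\section*{Supplementary Material}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection{Conventions and Hadamard multipliers}\label{SIa}

By scaling we take $\sigma=1$, so that $\delta=L$. Put
\[
h=1/L,\qquad R=\ell^4,\qquad T=\ell^4,\qquad t_0=\ell^{-2}.
\]
The letter $C$ denotes absolute constants. We write $x\preceq y$ if $x\le\ell^Cy$ with $C$ \emph{independent of $p$}. Only finitely many such exponents occur. We fix $p$ so large that each quantity $\preceq h$ is smaller than the fixed powers of $1/\ell$ with which it is compared below. We then take $\ell_0$ large in terms of $p$. In particular $1+\log K\le\ell$.

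Define matrices $S$, $x$, $\mu$ by
\[
S_{mn}=\sgn(m-n),\qquad x_{mn}=|d_m-d_n|,\qquad\mu_{mn}=(1+hx_{mn})^{-1}.
\]
Products and functions of these three are taken entrywise. Thus $\theta=hS\mu$. For a \emph{cut} $1\le j<N$, the \emph{corner} $X^{[j]}$ is the submatrix of $X$ with rows $m>j$ and columns $n\le j$. The next lemma uses standard techniques \cite{KP,Bhatia}.

\begin{lemma}\label{mult}
For every matrix $X$:
\begin{enumerate}
\item[(a)] The strictly lower triangular part of $X$ has norm at most $\ell\max_j\norm{X^{[j]}}$. Hence $\norm{S\star X}\le2\ell\norm X$.
\item[(b)] For $k\ge0$, $\norm{\mu^k\star X}\le\norm X$ and $\norm{(1-\mu)\mu^k\star X}\le2\norm X/(k+1)$.
\item[(c)] For $k\ge1$, $\norm{\mu^k\star[D,X]}\le4\ell L\norm X/k$. Also $\norm{(1-\mu)\star X}\le2\ell h\norm{[D,X]}$.
\item[(d)] If $X$ is supported on a rectangle of indices on which $d_n-d_m\ge L$, then $\norm X\le2\norm{(1-\mu)\star X}$.
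\end{enumerate}
\end{lemma}

\begin{proof}
(a) Group the pairs $m>n$ by the leading binary digit in which $m-1$ and $n-1$ differ. There are at most $\ell$ groups. Each consists of blocks with disjoint rows and disjoint columns, and each block is a submatrix of a corner.

(b) Multiplying the entries of $X$ by $\int f(y)e^{iy(d_m-d_n)}dy$ gives $\int f(y)e^{iyD}Xe^{-iyD}dy$, an operation of norm at most $\norm f_{L^1}$. The Poisson kernel $f_s(y)=s/\pi(s^2+y^2)$ produces the multiplier $e^{-sx}$, and $|\partial_sf_s|\le f_s/s$. So the multipliers $e^{-sx}$ and $xe^{-sx}$ have norms at most $1$ and $1/s$. Now use
\[
\mu^{k+1}=\int_0^\infty e^{-shx}\,\frac{s^ke^{-s}}{k!}\,ds,\qquad(1-\mu)\mu^k=hx\mu^{k+1}.
\]
The first multiplier has norm at most $1$. The second has norm at most $1/k$ for $k\ge1$, and at most $2$ for $k=0$.

(c) Both bounds follow from (a), (b) and the identity $\mu\star[D,X]=-LS(1-\mu)\star X$.

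(d) On the rectangle, $(1-\mu_{mn})^{-1}=1+L\int_0^\infty e^{sd_m}e^{-sd_n}ds$. The integrand scales rows and columns, and has multiplier norm at most $e^{-sL}$.
\end{proof}

By (b), any sequence $X_{k+1}=\mu\star X_k+\Sigma_k$ obeys
\begin{equation}\label{smooth}
\norm{(1-\mu)\star X_k}\le\frac{2\norm{X_0}}{k+1}+2\ell\max_{i<k}\norm{\Sigma_i}\qquad(k\le K).
\end{equation}

\subsection{The iteration as a forced Toda flow}\label{SIb}

Let $P_k=\nu G_k+\Phi_k$. Call an orbit \emph{admissible} as long as $\norm{P_k}\le h$. This holds if all entries of all the $G_k$ have modulus at most $\ell/2$, an event which fails with probability at most
\begin{equation}\label{adm}
2KN^2e^{-\ell^2/16}\le e^{-\ell}/2 .
\end{equation}
Write $A_k^*MA_k=D+\Delta_k$ and
\[
\eta_k=\theta\star(\Delta_k+P_k),\qquad W_k=-[D,\eta_k]=(1-\mu)\star(\Delta_k+P_k).
\]
We let each step last a time $h$, so a stage lasts $Kh=\ell^{11}$. Multiples of $h$ are \emph{grid times}. For $t=(k+s)h$ with $0\le s\le1$, put
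\[
A(t)=A_k\Cay(s\eta_k),\qquad H(t)=A(t)^*MA(t)=D+\Delta(t).
\]
By \eqref{cay}, $\Delta(t)=\Delta_k-sW_k+Q_k(s)$, where
\[
Q_k(s)=s(I+s\eta_k/2)^{-1}\big([\Delta_k,\eta_k]-W_k\big)(I-s\eta_k/2)^{-1}+sW_k .
\]
In particular,
\begin{equation}\label{rec}
\Delta_{k+1}=\mu\star\Delta_k+\Sigma_k,\qquad\Sigma_k=Q_k(1)-(1-\mu)\star P_k .
\end{equation}
Suppose that $\norm{P_k}\le h$ and $\norm{\Delta_k}\le\rho$, with $1\le\rho\le R$. Then $\norm{\eta_k}\le4h\ell\rho$ and $\norm{W_k}\le4\rho$, and the resolvents above have norm at most $1$. On this set, therefore,
\begin{equation}\label{Qbound}
\norm{Q_k(s)}\le Ch\ell\rho^2,\qquad Q_k(s)\text{ is $Ch\ell\rho$-Lipschitz in }(\Delta_k,P_k).
\end{equation}

Differentiating the Cayley transform gives $\dot A=A\Omega$ with $\Omega=L\eta_k(I-s^2\eta_k^2/4)^{-1}$. Since $L\eta_k=S\star(\Delta_k+P_k-W_k)$, we have exactly $\Omega=S\star H+E$, where
\begin{equation}\label{E}
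E(t)=S\star\big(P_k-(1-s)W_k-Q_k(s)\big)+\tfrac14Ls^2\eta_k^3(I-s^2\eta_k^2/4)^{-1}.
\end{equation}
The last term has norm and Lipschitz constant $\preceq h^2$. The forcing $E$ is anti-Hermitian, and the equation with $E=0$ is the Toda flow.

Fix a cut $j$ and split the columns of $A$ as $(A',A'')$. Let $O_1,O_2$ be unitary solutions of $\dot O_i=-\Omega_{ii}O_i$, where $\Omega_{11},\Omega_{22}$ are the diagonal blocks of $\Omega$. Put
\[
X=A'O_1,\qquad Y=A''O_2,\qquad H_1=X^*MX,\qquad H_2=Y^*MY,\qquad B=Y^*MX,
\]
and $\hat E=O_2^*E^{[j]}O_1$. The matrices $H_1,H_2,B$ are unitarily equivalent to the blocks of $H$. We have
\begin{equation}\label{frames}
\begin{aligned}
\dot X&=Y(B+\hat E)=MX-XH_1+Y\hat E,\\
\dot Y&=-X(B+\hat E)^*=-MY+YH_2-X\hat E^*.
\end{aligned}
\end{equation}
Hence $\dot H_1=2(B+\hat E/2)^*(B+\hat E/2)-\hat E^*\hat E/2$. With the analogous formula for $H_2$, this gives
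\begin{equation}\label{mono}
\dot H_1\ge-\norm E^2/2,\qquad\dot H_2\le\norm E^2/2 .
\end{equation}
Define
\[
a_j(t)=\lambda_{\min}(H_1),\qquad b_j(t)=\lambda_{\max}(H_2),\qquad\gamma(t)=\max_j\big(b_j(t)-a_j(t)\big).
\]
The number $\gamma$ is the overshoot of the main text.

\subsection{Bounds along one orbit}\label{SIc}

\begin{lemma}\label{one}
There is $\kappa$ with $h\le\kappa\preceq h$ such that the following hold as long as the orbit is admissible.
\begin{enumerate}
\item[(a)] $\norm{\Delta_k}\le R$. After time $t_0$ we also have $\norm E\le\kappa$, $\norm{\Delta_{k+1}-\Delta_k}\le\kappa$ and $\gamma\le6$.
\item[(b)] For $t_0\le s\le t$ and every cut, $H_1(t)\ge H_1(s)-\kappa/2$ and $H_2(t)\le H_2(s)+\kappa/2$.
\item[(c)] For grid times $t_0\le s<t$,
\[
\norm{\off H(t)}\le2\ell\Big(\gamma(s)_++\frac2{t-s}+5\ell\kappa\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm{\Delta_0}\le1$. By \eqref{rec} and \eqref{Qbound}, the norm grows by at most $Ch\ell$ per step while it is at most $2$. So $\norm{\Delta_k}\le2$ for $kh\le2t_0$.

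Suppose now that $kh\ge t_0$ and that $\norm{\Delta_i}\le R$ for all $i\le k$. We prove all the claims up to time $(k+1)h$. By \eqref{smooth}, $\norm{(1-\mu)\star\Delta_i}\preceq h$ for $t_0\le ih\le(k+1)h$. By \eqref{rec}--\eqref{E}, one number $\kappa=\ell^Ch$, independent of $k$, bounds this quantity, $\norm E$ and $\norm{\Delta_{i+1}-\Delta_i}$ on that time range. In particular $\norm{\Delta_{k+1}}\le R+1$. Since $\kappa\ell^{11}\le1$, (b) follows from \eqref{mono}.

For (c), fix $j$ and put
\[
\tau=t-s,\qquad b=b_j(s)+\kappa/2,\qquad a=\min\big(b,\;a_j(s)-\kappa/2\big).
\]
On $[s,t]$ we have $H_1\ge a$ and $H_2\le b$, and $0\le b-a\le\gamma(s)_++\kappa$. For $y>0$ let $\Pi_y$ be the spectral projection of $M$ for $(-\infty,a-y]$. Multiplying the first equation of \eqref{frames} by $\Pi_y$ and applying Duhamel's formula gives
\[
\norm{\Pi_yX(t)}\le e^{-y\tau}+\min(1,\kappa/y).
\]
Let $u$ and $v$ be unit vectors in the ranges of $Y(t)$ and $X(t)$ respectively, such that
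\begin{equation}\label{near}
\norm{(M-a)u}\le2L,\qquad\norm{(M-b)v}\le2L .
\end{equation}
Then $\norm{\Pi_yu}\le\min(1,2L/y)$. Since $(a-M)_+=\int_0^\infty\Pi_y\,dy$,
\[
|\langle u,(a-M)_+v\rangle|\le\tau^{-1}+\kappa\big(2+\log(2L/\kappa)\big)\le\tau^{-1}+2\ell\kappa .
\]
The equation for $Y$ gives the same bound for $(M-b)_+$. The matrix $M-a$ differs from $(M-b)_+-(a-M)_+$ by at most $b-a$ in norm, and $u\perp v$. Therefore
\begin{equation}\label{uv}
|\langle u,Mv\rangle|\le\gamma(s)_++\kappa+2/\tau+4\ell\kappa .
\end{equation}

Split the corner $H(t)^{[j]}$ into three rectangles: the rows with $d_m<d_j-L$; in the other rows, the columns with $d_n>d_{j+1}+L$; and the rest. The first two have norm at most $2\kappa$ each, by Lemma~\ref{mult}(d). If the third is non-empty, all its levels lie within $L$ of both $d_j$ and $d_{j+1}$. Each of $a,b$ lies within $R+1$ of one of these two numbers, and $\norm{\Delta(t)}\le R+1$. As $L+2R+2\le2L$, unit combinations of the corresponding columns of $A(t)$ satisfy \eqref{near}. So \eqref{uv} bounds the third rectangle, and Lemma~\ref{mult}(a) gives (c).

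It remains to close the induction. From $\norm{\Delta(t_0)}\le2$ and (b) we get $a_j\ge d_j-3$ and $b_j\le d_{j+1}+3$ after time $t_0$. So $\gamma\le6$. With $a_N=\lambda_{\min}(M)$ and $b_0=\lambda_{\max}(M)$ we have $a_n\le H_{nn}\le b_{n-1}$, whence $|H_{nn}-d_n|\le3$. If $(k+1)h>2t_0$, then (c) with $s=t_0$ yields $\norm{\Delta_{k+1}}\le3+2\ell(7+2\ell^2)\le R$. Earlier times were treated at the start.
\end{proof}

\subsection{Separation of two orbits}\label{SId}

Consider two admissible orbits, the second marked by tildes, which coincide up to a grid time at least $t_0$. Move the origin of time so that they coincide up to time $-h$, and number the steps from the new origin. Normalize the frames by $O_i(0)=\tilde O_i(0)=I$.

\begin{lemma}\label{two}
Let $J$ be Hermitian with $\norm{[D,J]}\le3R\norm J$, and put $\alpha=h\norm J$. Suppose that $\norm{\tilde P-P-J}\le h\alpha$ in the step ending at time $0$, and that $\norm{\tilde P-P}\le h\alpha$ in all steps within $[0,T]$. Let $\beta>0$ satisfy $b_i(t)-\tilde a_i(t)\le\beta$ for all cuts $i$ and all $t\in[0,T]$. Fix a cut $j$, and let $u,v$ solve
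\begin{equation}\label{adj}
\dot u=-H_2u,\qquad\dot v=\tilde H_1v .
\end{equation}
Then, with $C$ independent of $p$,
\[
|\langle u(0),hJ^{[j]}v(0)\rangle|\le\big(1+\ell^Ch\alpha\,e^{\beta T}\big)\norm{u(T)}\norm{v(T)} .
\]
\end{lemma}

\begin{proof}
Let $V=A^*\tilde A$ and $\Gamma_k=\tilde\Delta_k-\Delta_k$. If $\eta,\tilde\eta$ are the generators of the step ending at time $0$, then
\[
V(0)-I=(I+\eta/2)^{-1}(\tilde\eta-\eta)(I-\tilde\eta/2)^{-1}.
\]
Lemma~\ref{mult}(c) gives $\norm{(1-\mu)\star J}\preceq\alpha$. Together with \eqref{rec} and \eqref{Qbound}, this shows that
\begin{equation}\label{init}
\norm{V(0)-I-hS\star J}\preceq h\alpha,\qquad\norm{V(0)-I}\preceq\alpha,\qquad\norm{\Gamma_0}\preceq\alpha .
\end{equation}

\emph{Step 1: the forcings are close.} Put
\[
g_k=\alpha+\max_{0\le i\le k}\norm{\Gamma_i},\qquad z_k=\alpha+\max_{0\le i\le k}\norm{V(ih)-I}.
\]
By \eqref{rec} and \eqref{Qbound},
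\begin{equation}\label{Gam}
\norm{\Gamma_{i+1}-\mu\star\Gamma_i}\le Ch\ell^5g_k\qquad(i\le k).
\end{equation}
Over $k_*=L/\ell^6$ steps these errors add up to at most $g_k/2$. So, for $i\le k$, we have $\norm{\Gamma_i}\le\norm{\Gamma_0}+g_k/2$ if $i\le k_*$, and $\norm{\Gamma_i}\le\norm{\mu^{k_*}\star\Gamma_{i-k_*}}+g_k/2$ otherwise. The relation $HV=V\tilde H$ can be written
\[
\tilde\Delta-\Delta=[D,V-I]+\Delta(V-I)-(V-I)\tilde\Delta .
\]
By Lemma~\ref{mult}(b,c), $\norm{\mu^{k_*}\star\Gamma_{i-k_*}}\le(4\ell^7+2R)z_k$. Hence $g_k\preceq z_k$. Applying \eqref{smooth} to \eqref{Gam} and inserting the result in \eqref{E}, we obtain
\begin{equation}\label{dE}
\norm{\tilde E(t)-E(t)}\preceq\Big(h+\frac1{k+1}\Big)z_k\qquad\big(kh\le t<(k+1)h\big).
\end{equation}

\emph{Step 2: the orbits separate at rate at most $\beta$.} Define
\[
z=\alpha+\max_{0\le t\le T}e^{-\beta t}\norm{V(t)-I},\qquad
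f=\norm{\tilde E-E}+2\kappa\norm{V-I},\qquad
\mathcal I=\int_0^Te^{-\beta t}f\,dt .
\]
Since $z_k\le ze^{\beta kh}$, \eqref{dE} gives $\mathcal I\preceq hz$.

For any cut $i$, the matrix $Z=Y^*\tilde X$ is unitarily equivalent to $V^{[i]}$. By \eqref{frames},
\begin{equation}\label{Z}
\dot Z=H_2Z-Z\tilde H_1+O_2^*\big(V_{22}\tilde E^{[i]}-E^{[i]}V_{11}\big)\tilde O_1 ,
\end{equation}
where $V_{11},V_{22}$ are the diagonal blocks of $V$. The last term has norm at most $f$. The homogeneous equation expands norms at rate at most $b_i-\tilde a_i\le\beta$. Hence
\[
e^{-\beta t}\norm{V(t)^{[i]}}\le\norm{V(0)-I}+\mathcal I .
\]
The two off-diagonal blocks of a unitary matrix have equal norms. So Lemma~\ref{mult}(a) gives $e^{-\beta t}\norm{\off V(t)}\preceq\alpha+\mathcal I$.

For the diagonal we use $\dot V=V\tilde\Omega-\Omega V$. The diagonal of $\Omega$ is that of $E$, and $\norm\Omega,\norm{\tilde\Omega}\preceq1$. Thus each diagonal entry of $\dot V$ has modulus $\preceq f+\norm{\off V}$. Integrating, and using $\beta>0$ and $T\preceq1$, we find $z\preceq\alpha+\mathcal I\preceq\alpha+hz$. By the choice of $p$ the last term can be absorbed. Therefore $z\preceq\alpha$ and $\mathcal I\preceq h\alpha$.

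\emph{Step 3: duality.} Take $i=j$. By \eqref{adj} and \eqref{Z},
\[
\Big|\frac d{dt}\langle u,Zv\rangle\Big|\le f\norm u\norm v,\qquad
\norm{u(t)}\norm{v(t)}\le e^{\beta(T-t)}\norm{u(T)}\norm{v(T)} .
\]
Integrate over $[0,T]$. The claim follows from $\norm{Z(T)}\le1$ and from $\norm{Z(0)-hJ^{[j]}}\preceq h\alpha$, which is part of \eqref{init}.
\end{proof}

\subsection{Escape from many saddle directions at once}\label{SIe}

\begin{lemma}\label{gauss}
There are absolute constants $\zeta,c\in(0,1)$ with the following property. Let $\Xi,\tilde\Xi$ be independent $r_2\times r_1$ standard Gaussian matrices, and let $\Theta=\tilde\Xi-\Xi$. Let $\Pi$ be an $r_2\times r_2$ orthogonal projection of rank at least $(1-\zeta)r_2$, depending only on $\Xi$. Let $\tilde\Pi$ be an $r_1\times r_1$ orthogonal projection of rank at least $(1-\zeta)r_1$, depending only on $\tilde\Xi$. Then, with probability at least $c$,
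\[
\norm{\Pi\Theta\tilde\Pi}\ge\max\big(1/2,\;c\norm\Theta\big).
\]
\end{lemma}

\begin{proof}
By taking adjoints and exchanging roles we may assume $r_1\le r_2$. We use the standard bound $\mathbb E\norm\Theta^4\le Cr_2^2$ \cite{Ver}. Conditioning on $\Xi$ shows that $\mathbb E\norm{\Pi\Theta}_F^2\ge(1-\zeta)r_1r_2$, where $\norm\cdot_F$ is the Frobenius norm. Moreover
\[
r_1\norm{\Pi\Theta\tilde\Pi}^2\ge\norm{\Pi\Theta\tilde\Pi}_F^2\ge\norm{\Pi\Theta}_F^2-\zeta r_1\norm\Theta^2 .
\]
So $\mathbb E\norm{\Pi\Theta\tilde\Pi}^2\ge r_2/2$ if $\zeta$ is small. By the Paley-Zygmund inequality, $\norm{\Pi\Theta\tilde\Pi}^2\ge r_2/4$ with probability at least $1/(16C)$. By Markov's inequality, $\norm\Theta^4>32C^2r_2^2$ with probability at most $1/(32C)$.
\end{proof}

Put $w=1/T$. A \emph{round} is an interval of length $T+h$ between grid times. A \emph{phase} consists of $\ell^2$ consecutive rounds.

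\begin{lemma}\label{phase}
Consider a phase that starts at time $t_*\ge t_0$ and lies within the stage. Condition on an admissible past with $\gamma_*=\gamma(t_*)\ge\ell^{-2}$. The probability that the orbit is admissible throughout the phase and ends it with $\gamma>\gamma_*-w/2$ is at most $e^{-2\ell}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{one}(b), cuts with $b_j-a_j<\gamma_*-w$ at time $t_*$ end the phase below $\gamma_*-w/2$. Fix any other cut $j$, and put $a=a_j(t_*)$, $b=b_j(t_*)$. For $0\le q\le\ell^2$ define the thresholds
\[
a^{(q)}=a+2w-qw/\ell^2,\qquad b^{(q)}=b-2w+qw/\ell^2 .
\]
After $q$ rounds, let $r_1(q)$ be the number of eigenvalues of $H_1$ below $a^{(q)}$, and $r_2(q)$ the number of eigenvalues of $H_2$ above $b^{(q)}$. Since $3\kappa\le w/\ell^2$, both counts are non-increasing on admissible orbits. If either vanishes at $q=\ell^2$, the phase ends with $b_j-a_j\le\gamma_*-w+\kappa$, as required.

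Call the round from $q$ to $q+1$ \emph{idle} if the orbit is admissible up to its end, $r_1(q)r_2(q)>0$, and $r_i(q+1)\ge(1-\zeta)r_i(q)$ for both $i=1,2$. We claim that, given the past, a round is idle with probability at most $\sqrt{1-c}$.

\emph{The coupling.} We may assume that the past is admissible and that both counts are positive. Move the origin so that the round is $[-h,T]$. Let $H_1^-,H_2^-$ be the diagonal blocks of $H(-h)$. Let the columns of $U_1,U_2$ be orthonormal eigenvectors of these blocks for the eigenvalues counted by $r_1(q),r_2(q)$.

If $G$ is the noise in the first step of the round, then $\Xi=U_2^*G^{[j]}U_1$ is a standard Gaussian matrix, independent of the orthogonal component of $G$. Condition on that component and on all later noise. Define a second orbit by replacing $\Xi$ with an independent copy $\tilde\Xi$. The two orbits are then independent and identically distributed. Their noise terms $\nu G$ differ by the Hermitian matrix $J$ with zero diagonal blocks and
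\[
J^{[j]}=\nu U_2\Theta U_1^*,\qquad\Theta=\tilde\Xi-\Xi .
\]
The selected eigenvalues lie within $2w$ of $a$ and of $b$ respectively, and $0<b-a\le6$. So $\norm{H_2^-J^{[j]}-J^{[j]}H_1^-}\le7\norm J$, and therefore $\norm{[D,J]}\le3R\norm J$.

\emph{Surviving directions.} Suppose that the round is idle for the first orbit. Let $u(T)\neq0$ belong to the spectral subspace of $H_2(T)$ above $b^{(q+1)}$, and solve $\dot u=-H_2u$ backwards. The Rayleigh quotient $\chi=\langle u,H_2u\rangle/\norm u^2$ satisfies, by \eqref{mono},
\[
\dot\chi=\frac{\langle u,\dot H_2u\rangle-2\norm{(H_2-\chi)u}^2}{\norm u^2}\le\frac{\kappa^2}2 .
\]
So $\chi\ge b^{(q+1)}-\kappa/2\ge b-2w$ on $[0,T]$. Since $\frac d{dt}\log\norm u=-\chi$, we get $\norm{u(0)}\ge e^{(b-2w)T}\norm{u(T)}$.

Next, $\norm{H_2(0)-H_2^-}\le\kappa$. Hence the Rayleigh quotient of $u(0)$ for $H_2^-$ exceeds $b^{(q)}$ by at least $w/(2\ell^2)$. No eigenvalue of $H_2^-$ exceeds $b^{(q)}$ by more than $3w$. So at least a fraction $1/(6\ell^2)$ of $\norm{u(0)}^2$ lies in the range of $U_2$, and
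\begin{equation}\label{su}
\norm{U_2^*u(0)}\ge(6\ell^2)^{-1/2}e^{(b-2w)T}\norm{u(T)} .
\end{equation}
The vectors $U_2^*u(0)$ thus fill a subspace of dimension at least $(1-\zeta)r_2(q)$. Let $\Pi$ be the projection onto it. If the round is not idle for the first orbit, set $\Pi=I$. Then $\Pi$ depends only on $\Xi$.

The same construction for the second orbit, with $-\tilde H_1$ in place of $H_2$, gives a projection $\tilde\Pi$ depending only on $\tilde\Xi$. If the round is idle for that orbit, every vector in the range of $\tilde\Pi$ has the form $U_1^*v(0)$, where $\dot v=\tilde H_1v$ and
\begin{equation}\label{sv}
\norm{U_1^*v(0)}\ge(6\ell^2)^{-1/2}e^{-(a+2w)T}\norm{v(T)} .
\end{equation}

\emph{The contradiction.} Suppose that the round is idle for both orbits and that the event of Lemma~\ref{gauss} occurs. Then $\alpha=h\nu\norm\Theta\ge h\nu/2$. The errors $\Phi_k$ of the two orbits differ by at most $2h^3\nu\le h\alpha$. The orbits agree at the start of the phase, so by Lemma~\ref{one}(b) we may apply Lemma~\ref{two} with $\beta=\gamma_*+\kappa$.

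Choose $u,v$ so that $U_2^*u(0)$ and $U_1^*v(0)$ are leading unit singular vectors of $\Pi\Theta\tilde\Pi$. Then $|\langle u(0),hJ^{[j]}v(0)\rangle|\ge c\alpha$. Since $b-a-4w\ge\beta-6w$ and $wT=1$, inequalities \eqref{su} and \eqref{sv} give $\norm{u(T)}\norm{v(T)}\le6e^6\ell^2e^{-\beta T}$. Lemma~\ref{two} now yields
\[
c\alpha\le6e^6\ell^2\big(e^{-\beta T}+\ell^Ch\alpha\big).
\]
By the choice of $p$, the second term contributes at most $c\alpha/2$. As $\beta T\ge\ell^2$, we obtain $\alpha\le C\ell^2e^{-\ell^2}$. But $\alpha\ge h\nu/2\ge\ell^{-2p-1}2^{-\ell-1}$, which is a contradiction for $\ell\ge\ell_0$.

So the round is idle for both orbits with probability at most $1-c$. Independence proves the claim under our conditioning, and averaging removes the conditioning on the remaining noise.

\emph{Counting.} Initially $r_1r_2\le4^\ell$. If the orbit is admissible and $r_1r_2$ is still positive at the end of the phase, each non-idle round has multiplied this product by less than $1-\zeta$. So all but at most $C\ell$ of the $\ell^2$ rounds were idle. This has probability at most $\ell^{2C\ell}(1-c)^{(\ell^2-C\ell)/2}\le e^{-3\ell}$. There are fewer than $2^\ell$ cuts, and a union bound finishes the proof.
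\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Run $12\ell^4$ consecutive phases from time $t_0$. They end before time $\ell^{11}/2$. By \eqref{adm} and Lemma~\ref{phase}, the following holds outside an event of probability $e^{-\ell}/2+12\ell^4e^{-2\ell}\le e^{-\ell}$. All Gaussian entries have modulus at most $\ell/2$, and every phase that starts with $\gamma\ge\ell^{-2}$ lowers $\gamma$ by at least $1/(2\ell^4)$.

Since $\gamma(t_0)\le6$, there is then a grid time $s\in[t_0,\ell^{11}/2]$ with $\gamma(s)<\ell^{-2}$. Lemma~\ref{one}(c) with $t=\ell^{11}$ gives
\[
\norm{\off(A_K^*MA_K)}\le2\ell\big(\ell^{-2}+4\ell^{-11}+5\ell\kappa\big)\le3/\ell\le1/4 .\qedhere
\]
\end{proof}

\subsection{Finite precision}\label{SIf}

\begin{proof}[Proof of Theorem~\ref{algo}]
Write $\mathrm{poly}$ for any quantity bounded by $(N/\varepsilon)^C$. The total number of steps $n_\varepsilon K$ is of this form, and so are $L$, $1/\nu$ and $1/\sigma$ in every stage. We take $\mathbf u=(\varepsilon/N)^{C'}$ with $C'$ large.

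We compute the strictly lower triangular part of each generator $\eta$ and extend it to an exactly anti-Hermitian matrix with zero diagonal. If $\norm\eta\le1$, then
\[
\Cay(\eta)=2\prod_{i=0}^{r-1}\big(I+(\eta/2)^{2^i}\big)-I+O(2^{-2^r}).
\]
With $r=O(\log\log(1/\mathbf u))=O(\ell)$, this evaluates $\Cay(\eta)$ with error $\mathrm{poly}\cdot\mathbf u$ using $O(\ell)$ products. The operation count follows.

Let $\hat A$ be the computed basis. Let $A$ be the exact product of the permutations and of the Cayley transforms of the computed generators. Then $A$ is unitary. As long as the generators have norm at most $1$, each step increases $\norm{\hat A-A}$ by at most $\mathrm{poly}\cdot\mathbf u$. So $\norm{\hat A-A}\le\mathrm{poly}\cdot\mathbf u$, and the computed value of $\hat A^*M\hat A$ is within $\mathrm{poly}\cdot\mathbf u$ of $A^*MA$.

The entries of $\theta$ are computed with relative error $O(\mathbf u)$, because the two terms $d_n-d_m$ and $\delta\sgn(m-n)$ never have opposite signs. Hence, as long as the Gaussian entries have modulus at most $\ell/2$, the next computed generator equals
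\[
\theta\star(A^*MA+\sigma\nu G+\sigma\Phi),\qquad\Phi=\Phi^*,\quad\norm\Phi\le\mathrm{poly}\cdot\mathbf u\le\nu/L^3 .
\]
The orbit of $A$ is then admissible. Lemma~\ref{one}(a) shows that this generator again has norm at most $1$, which continues the induction.

We apply Theorem~\ref{main} to each stage, with $M$ replaced by the exact matrix $A^*MA$ at the start of that stage. For this purpose we set $\Phi=0$ once a Gaussian entry has exceeded $\ell/2$; that event is already counted as a failure in the proof of the theorem. After a successful stage the off-diagonal part has norm at most $\sigma/4$, and the computed diagonal is within $\sigma/4$ of the exact one. So the next stage starts with the valid bound $\sigma/2$.

All stages succeed with probability at least $1-n_\varepsilon e^{-\ell}\ge1-1/N$. The last computed diagonal $\Lambda$ then satisfies $\norm{A^*MA-\Lambda}\le2\cdot2^{-n_\varepsilon}\le\varepsilon/2$. Replacing $A$ by $\hat A$ changes both quantities in the theorem by at most $\mathrm{poly}\cdot\mathbf u\le\varepsilon/2$.
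\end{proof}

\end{document}
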